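# THE BFGS METHOD WITH EXACT LINE SEARCHES CAN FAIL FROM AN OPEN SET OF STARTING POINTS IN THREE VARIABLES

Claude

*Autonomous unpublished manuscript*

**Abstract**

With exact line searches, the BFGS method is a conjugate gradient method whose metric changes at every step. We construct two functions of three variables, with bounded level sets, on which its gradients stay bounded away from zero for every starting point in a ball and every initial matrix near the identity. The first is a polynomial of degree 28, and the line search finds the global minimizer. The second is infinitely differentiable and has exactly one stationary point along each search ray, so all exact line searches fail on it. By a theorem of Powell, the second example has no counterpart in two variables. Both examples also apply to the DFP method.

*Key words:* unconstrained optimization, conjugate gradient, variable metric, exact line search, global convergence.

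## 1. Introduction

The BFGS method for the problem

$$\min_{x\in R^n} f(x) \tag{1.1}$$

starts from a point $x_0$ and a symmetric positive definite matrix $B_0$, and computes

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_k=-B_k^{-1}g_k, \tag{1.2}$$

$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_ky_k^T}{s_k^Ty_k}. \tag{1.3}$$

Here $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The line search is called exact if

$$\alpha_k>0,\qquad g_{k+1}^Ts_k=0. \tag{1.4}$$

In this case the directions satisfy (see Nazareth [11])

$$d_{k+1}=-B_k^{-1}g_{k+1}+\beta_{k+1}d_k,\qquad \beta_{k+1}=\frac{g_{k+1}^TB_k^{-1}g_{k+1}}{g_k^TB_k^{-1}g_k}. \tag{1.5}$$

Thus each step is a Fletcher-Reeves step in the current metric.

For a fixed metric, Dai & Yuan [4] gave a general convergence theorem. Assume a bounded level set, a Lipschitz continuous gradient, descent directions and strong Wolfe line searches. Then $\liminf\|g_k\|=0$ whenever the products of consecutive $|\beta_k|$ are bounded. They also noted that these products grow geometrically in the cycling example of Powell [13]. This leads to two questions. Do bounded products still give convergence when the metric is updated by (1.3)? If not, is failure at least confined to exceptional starting points?

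Several positive results are known for exact line searches. They were proved for the DFP method, which by Dixon [6] has the same iterates as the BFGS method. Powell [12] proved convergence for uniformly convex functions. Pu & Yu [15] showed, for sufficiently smooth $f$, that if the iterates converge then their limit is stationary. Powell [14] proved that $\liminf\|g_k\|=0$ if $n=2$, $f$ is twice continuously differentiable with a bounded level set, and each search finds the first local minimizer.

The two-variable counter-examples of Powell [13] and Dai [2] use other choices of the stepsize. Mascarenhas [8] gave a three-variable example with global line minimization, and Dai [3] gave a polynomial in four variables with unique line minimizers. Both functions are unbounded below. Bounded level sets were obtained by Mascarenhas [9, 10] in higher dimensions, for functions with Lipschitz continuous second derivatives. He remarks in [10] that obtaining them for an analytic function would be very delicate, if feasible at all. More recently, Diao [5] treated all Wolfe constants by means of an unbounded trajectory in the plane, and Liu *et al* [7] showed that the DFP method can fail under inexact searches. Each of these constructions prescribes a particular trajectory. To our knowledge, none excludes convergence of the BFGS method from almost every starting point.

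We answer both questions in the negative, with $n=3$ and bounded level sets. Theorem 4.2 gives a polynomial on which the method with global line minimization fails from a whole ball of starting points. Theorem 4.3 gives a $C^\infty$ function on which this happens for every exact line search. Hence Powell's two-variable theorem is false in three variables, even if a set of starting points of measure zero is discarded. The functions are specially constructed, and we do not claim that failure survives arbitrary perturbations of them.

Section 2 collects some identities and describes an octagonal sequence, which is essentially that of Mascarenhas [8]. Section 3 shows that second derivatives at its eight vertices can be chosen so that it attracts nearby sequences. The two functions are built in Section 4, and some remarks follow in Section 5.

## 2. Preliminaries

We call $(x_k,g_k,B_k)$ an *exact sequence* if $g_k\ne0$, $B_k$ is positive definite, and (1.2)–(1.4) hold. The vectors $g_k$ need not yet be gradients of a function.

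**Lemma 2.1.** *Every exact sequence satisfies*

$$y_{k-1}^Ts_k=0\quad(k\ge1),\qquad y_{k-2}^Ts_k=-\alpha_k\,g_k^Ts_{k-2}\quad(k\ge2). \tag{2.1}$$

*Proof.* The first relation follows from $B_ks_{k-1}=y_{k-1}$, $B_ks_k=-\alpha_kg_k$ and (1.4). It gives $s_{k-1}^TB_{k-1}s_{k-2}=0$. By (1.3), $B_ks_{k-2}$ is therefore $y_{k-2}$ plus a multiple of $y_{k-1}$. Multiplying by $s_k^T$ gives the second relation. □

**Lemma 2.2.** *Consider an exact sequence and a change of $B_k$ that preserves positive definiteness.*

*(i) Adding $tg_kg_k^T$ changes only the length of $d_k$, and leaves $B_{k+1}$ unchanged.*

*(ii) Adding $tg_{k+1}g_{k+1}^T$ leaves $d_k$ unchanged, and adds the same matrix to $B_{k+1}$.*

*Proof.* In (i), the new matrix still maps $s_k$ to a negative multiple of $g_k$, and the term subtracted in (1.3) increases by $tg_kg_k^T$. Statement (ii) is immediate from (1.4). □

Under (1.4), each update of the Broyden family differs from (1.3) by a multiple of $g_{k+1}g_{k+1}^T$. So (i) gives Dixon's theorem: all members that keep the matrices positive definite generate the same search rays.

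For a nonsingular matrix $T$ and $t>0$, write

$$[T,t]:\ (x,g,B)\mapsto (Tx,\ tT^{-T}g,\ tT^{-T}BT^{-1}).$$

This map corresponds to replacing $f$ by $tf(T^{-1}\,\cdot)$. It sends exact sequences to exact sequences and preserves $\alpha_k$ and $\beta_k$.

From now on $x=(v,z)\in R^2\times R$, and

$$r=\sqrt2,\qquad \lambda=1/r,\qquad A=\mathrm{diag}(R,-\lambda),\qquad \Lambda_t=\mathrm{diag}(1,1,t),$$

where the block $R$ is the counterclockwise rotation through $\pi/4$. Note that $A^8=\Lambda_{1/16}$. Define $\bar v_0$ by $R\bar v_0-\bar v_0=(1,0)$, let $\bar z=1/(1+\lambda)$, and put, for every integer $k$,

$$\bar x_k=A^k(\bar v_0,\bar z),\qquad \bar g_k=(\lambda A^{-T})^k(-4,-2,1),\qquad \bar B_k=\frac r5\sum_{j=k}^{k+2}\lambda^{-j}\bar g_j\bar g_j^T. \tag{2.2}$$

The points $\bar v_k=R^k\bar v_0$ are the vertices of a regular octagon. The self-similar form of (2.2), and the representation of $\bar B_k$ by gradients, follow [8, 9, 10].

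**Lemma 2.3.** *The sequence (2.2) is exact, with $\alpha_k=r$, $\beta_k=\lambda$ and $\bar g_k^T\bar s_k=-5\lambda^k$. Moreover,*

$$\bar g_{k+2}^T\bar s_k=0,\qquad \bar y_k=2\bar g_{k+3}. \tag{2.3}$$

*Proof.* The map $[A,\lambda]$ advances the sequence by one index, so it suffices to take $k=0$. We have

$$\bar g_0=(-4,-2,1),\quad \bar g_1=(-1,-3,-1),\quad \bar g_2=(1,-2,1),\quad \bar g_3=(\tfrac32,-\tfrac12,-1).$$

For $j=-2,\dots,2$, the vectors $\lambda^{-j}\bar s_j$ are

$$(0,-\tfrac12,-1),\quad(\tfrac12,-\tfrac12,1),\quad(1,0,-1),\quad(1,1,1),\quad(0,2,-1). \tag{2.4}$$

This gives $\bar g_0^T\bar s_0=-5$, $\bar g_1^T\bar s_0=0$ and (2.3). Since $\bar g_0,\bar g_1,\bar g_2$ are independent, $\bar B_0$ is positive definite, and $\bar B_0\bar s_0=-r\bar g_0$. The update (1.3) removes the first term of $\bar B_0$ and adds $\frac45\bar g_3\bar g_3^T$, which yields $\bar B_1$. Finally, $\bar g_j^T\bar B_0^{-1}\bar g_j=5\lambda^j/r$ for $j=0,1$, so $\beta_1=\lambda$. □

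## 3. Analyses of a limiting iteration

We first study an iteration whose points lie on the cylinder $\|v\|=\|\bar v_0\|$, and in which the radial component of the gradient is an independent variable. It is the limit of the BFGS method on a function with a very steep circular valley.

The vector $\tau=\bar v_1-\bar v_{-1}=(1+\lambda,-\lambda)$ is tangent to the circle at $\bar v_0$. Near $\bar v_0$ we use coordinates $(\eta,\rho)$. Here $\rho=\|v\|-\|\bar v_0\|$, and $\eta$ is the polar angle measured from $\bar v_0$, scaled so that $\tau^T\nabla\eta(\bar v_0)=1$. Let $h_k(\eta)$ be smooth functions with

$$h_{k+8}=h_k,\qquad h_k(0)=1,\qquad h_k'(0)=c:=-(5+3r).$$

A *state* is a quadruple $W=(\eta,z,m,B)$. At step $k$ it represents the triple $[A,\lambda]^k(x,g,B)$, where

$$x=\big(v(\eta,0),\,z\big),\qquad g=\big(zh_k'(\eta)\nabla\eta+m\nabla\rho,\ h_k(\eta)\big). \tag{3.1}$$

We have $\tau^T(-4,-2)=-(4+r)=c\bar z$. Hence there is a number $\bar m$ for which $\bar W=(0,\bar z,\bar m,\bar B_0)$ represents (2.2) at every step.

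For $W$ near $\bar W$, relations (1.2)–(1.4) determine a next state $F_k(W)$ near $\bar W$. Indeed, the search line crosses the cylinder transversally. So (1.2) determines $\alpha_k$ and the new $\eta$ and $z$, and then (1.4) determines the new $m$. The Jacobian of these four equations is block triangular and nonsingular. Therefore $F_k$ is smooth, and it depends smoothly on any parameters by which (3.1) is smoothly perturbed.

The map $\Pi=F_7\circ\cdots\circ F_0$ fixes $\bar W$. The scalings $[\Lambda_t,t]$ act on states by

$$(\eta,z,m,B)\mapsto(\eta,\ tz,\ tm,\ t\Lambda_t^{-1}B\Lambda_t^{-1}), \tag{3.2}$$

and they commute with every $F_k$. Let $E$ be the derivative of (3.2) with respect to $t$, at $t=1$ and $W=\bar W$. Then $F_k'(\bar W)E=E$. Our aim is to make all other eigenvalues of $\Pi'(\bar W)$ small.

Consider sequences $a,b,p,q$ indexed by all integers, and put

$$\xi_k=(a_k\tau,\,b_k),\qquad \gamma_k=(p_k,\,q_k,\,ca_k),\qquad u_k=(1+\lambda)p_k-\lambda q_k-cb_k. \tag{3.3}$$

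We call $(a,b,p,q)$ a *variation* if, on every finite range of indices, $A^k\xi_k$ and $(\lambda A^{-T})^k\gamma_k$ are the derivatives of $x_k$ and $g_k$ in a smooth family of exact sequences through (2.2). Complex linear combinations of variations are also allowed.

Every two-sided solution of $V_{k+1}=F_k'(\bar W)V_k$ gives a variation. For such a variation, differentiating (3.1) yields

$$u_k=K_ka_k,\qquad K_k=\bar zh_k''(0)+\tau^T\big(c\bar z\,\nabla^2\eta(\bar v_0)+\bar m\,\nabla^2\rho(\bar v_0)\big)\tau. \tag{3.4}$$

Thus the numbers $K_0,\dots,K_7$ can be chosen freely.

Let $S$ denote the shift, $(Sa)_k=a_{k+1}$. We use the polynomials

$$L_1=\lambda S^2(S+1)+1,\qquad L_2=S^2+S+1-\lambda S(S^2+S+2),\qquad L_3=(\lambda S+1)(2S^2+2S+1),$$

$$N=(r-1)S^4+(1+r)S^3+(4+r)S^2+6S+2r,$$

$$D=-5rS^5+(11+3r)S^4+(305+216r)S^3-(24+12r)S^2+(152+109r)S+66+39r.$$

To show that certain numbers are nonzero, we apply the homomorphism from $\mathbb Z[r]$ to the integers modulo 17 that sends $r$ to 6. It extends to fractions whose denominators have nonzero image. Writing $D=\sum D_iS^i$ and $N=\sum N_iS^i$, we have

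$$(D_0,\dots,D_5)\equiv(11,7,6,3,12,4),\qquad (N_0,\dots,N_4)\equiv(12,6,10,7,5). \tag{3.5}$$

Modulo 17, the roots of $N$ are $3,10,11,12$, and the values of $D$ there are $3,13,16,4$. So the resultant of $D$ and $N$ is nonzero, and there are real polynomials $C_1,C_2$ with $C_1N+C_2D=1$.

The next lemma reduces the linearized method to one scalar sequence.

**Lemma 3.1.** *For every variation, the sequence $L_1p+L_2q+cL_3a$ is a constant $\mathcal I$. If $\mathcal I=0$, then $w=C_1a+C_2u$ satisfies*

$$a=Nw,\qquad u=Dw, \tag{3.6}$$

*and $w=0$ only if $a=b=p=q=0$.*

*Proof.* Let $\Delta_j$ be the sequence whose $k$th term is $\lambda^{-k}$ times the derivative of $g_{k+j}^Ts_k$. Then

$$\Delta_j=\Xi_j+S^j\Gamma_{-j},\qquad \Xi_j=\lambda S\,\bar g_{j-1}^T\xi-\bar g_j^T\xi,\qquad \Gamma_j=\lambda^{-j}\bar s_j^T\gamma.$$

Differentiating (1.4) and (2.1) gives

$$\Delta_1=0,\qquad \Delta_0=\Delta_{-1},\qquad S^2(\Delta_{-1}-\Delta_{-2})=-2r\Delta_2.$$

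The derivative of $\alpha_k$ does not appear, because $\bar g_k^T\bar s_{k-2}=0$. By (2.3), $\Xi_j-\Xi_{j-1}=2\Xi_{j+2}$. The first two equations therefore read

$$\Xi_1=-S\Gamma_{-1},\qquad 2\Xi_2=S^{-1}\Gamma_1-\Gamma_0. \tag{3.7}$$

Substituting these into the third, we get

$$\lambda S\,(2S^3\Gamma_{-1}-S\Gamma_1+\Gamma_2)=2S^3\Gamma_{-2}-S\Gamma_0+\Gamma_1.$$

By (2.4), this is $(S-1)(L_1p+L_2q+cL_3a)=0$, which proves the first assertion.

Now let $\mathcal I=0$. From (3.3),

$$\Xi_1=\big(1-r-(1+2r)S\big)a+(\lambda S+1)b,\qquad \Xi_1+\Xi_2=-5\lambda(S+1)a.$$

Consequently,

$$\begin{pmatrix}
L_1&L_2&0&cL_3\\
S^2+S-1&-S^2-1&0&-(10+11r)S^2+(5-2r)S+5+3r\\
S/2&-S/2&\lambda S+1&-(6+5r)S+1-r\\
1+\lambda&-\lambda&-c&0
\end{pmatrix}
\begin{pmatrix}p\\q\\b\\a\end{pmatrix}=\begin{pmatrix}0\\0\\0\\u\end{pmatrix}. \tag{3.8}$$

The second row is the expression that (3.7) gives for $2S(\Xi_1+\Xi_2)$. The third row is the first equation of (3.7).

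Put $J=(S^2+2S+2)((2-r)S+r)$, so that $N=(\lambda S+1)J$. The leading $2\times2$ minor of (3.8) is $-SJ/2$. Since $S$ is invertible on two-sided sequences, elimination in the first three rows gives

$$Jp=P_1a,\qquad Jq=P_2a,\qquad Nb=P_3a, \tag{3.9}$$

where

$$\begin{aligned}
P_1&=-10S^4+(26+39r)S^3+(6+43r)S^2+(40+63r)S+18+25r,\\
P_2&=-10S^4+(18+27r)S^3+(48+39r)S^2-(10+16r)S-6-15r,\\
P_3&=-(2+2r)S^4+(31+15r)S^3-(7+29\lambda)S^2+(4-4r)S+4-2r.
\end{aligned}$$

These polynomials satisfy

$$(\lambda S+1)\big((1+\lambda)P_1-\lambda P_2\big)-cP_3=D.$$

Hence $Nu=Da$, and the determinant of (3.8) is $-SD/2$. Together with $C_1N+C_2D=1$, the relation $Nu=Da$ gives (3.6).

If $w=0$, then $a=u=0$. By (3.9), $N$ annihilates $p$, $q$ and $b$. Multiplying (3.8) by its adjugate shows that $D$ does too. So $p=q=b=0$. □

By (3.4) and (3.6), we must control the recurrence

$$\sum_{i=0}^5(D_i-K_kN_i)\,w_{k+i}=0,\qquad N_5=0,\quad K_{k+8}=K_k. \tag{3.10}$$

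Let $T(K_k)$ be the companion matrix that sends $(w_k,\dots,w_{k+4})$ to $(w_{k+1},\dots,w_{k+5})$. The idea of the next proof comes from the work of Aeyels & Willems [1] on periodic output feedback.

**Lemma 3.2.** *There are real numbers $K_0,\dots,K_7$ for which $T(K_7)\cdots T(K_0)$ has spectral radius less than $1/16$.*

*Proof.* We have $T(K)=T(0)+Ke\nu^T$, where $e=(0,0,0,0,1/D_5)$ and $\nu=(N_0,\dots,N_4)$. Take $K_6=K_7=0$. For $\mathbf K=(K_1,\dots,K_5)$ put

$$\Phi(\mathbf K)=T(0)^2\,T(K_5)\cdots T(K_1),$$

and define $\mathbf K^*$ by $K_j^*=D_{5-j}/N_{5-j}$.

Run (3.10) from $(w_1,\dots,w_5)=(0,0,0,0,1)$. At $\mathbf K^*$ the coefficient of $w_5$ vanishes in each of the equations $k=1,\dots,5$, so $w_6=\dots=w_{10}=0$. The Jacobian of $(w_6,\dots,w_{10})$ with respect to $\mathbf K$ is triangular, and at $\mathbf K^*$ its diagonal entries are $N_{5-j}/D_5\neq0$. Also $T(0)$ is nonsingular, since $D_0\ne0$. Thus $\mathbf K\mapsto\Phi(\mathbf K)e$ is a local diffeomorphism that sends $\mathbf K^*$ to zero.

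Let $M=\Phi(\mathbf K^*)T(0)$. By (3.5), $\mathbf K^*\equiv(16,15,4,4,8)$ modulo 17. For $K\equiv0,16,15,4,8$, the last row of $T(K)$ is respectively

$$(10,11,7,12,14),\quad(7,1,13,6,0),\quad(4,8,2,0,3),\quad(5,0,0,2,2),\quad(0,6,10,9,7).$$

Multiplication gives

$$M\equiv\begin{pmatrix}0&5&16&6&1\\0&1&12&4&13\\0&15&15&1&13\\0&14&9&3&13\\0&2&7&6&11\end{pmatrix},\qquad
\begin{pmatrix}\nu^T\\\nu^TM\\\nu^TM^2\\\nu^TM^3\\\nu^TM^4\end{pmatrix}\equiv\begin{pmatrix}12&6&10&7&5\\0&1&2&4&9\\0&3&5&4&3\\0&4&15&13&2\\0&7&13&14&13\end{pmatrix}.$$

The last determinant is congruent to 12. So the real vectors $\nu^TM^j$, $0\le j\le4$, are independent. The pole assignment theorem [16] states that, under this condition, $M+\ell\nu^T$ can be given any real monic characteristic polynomial of degree five by a choice of $\ell\in R^5$. We choose $\ell$ so that this matrix is nilpotent.

For small $t>0$, solve $\Phi(\mathbf K)e=t\ell$ with $\mathbf K$ near $\mathbf K^*$, and take $K_0=1/t$. Then

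$$T(K_7)\cdots T(K_0)=\Phi(\mathbf K)T(0)+\ell\nu^T\longrightarrow M+\ell\nu^T\qquad(t\to0).$$

The spectral radius tends to zero, so any sufficiently small $t$ will do. □

We fix these $K_k$, and with them the numbers $h_k''(0)$ in (3.4).

**Theorem 3.3.** *The number 1 is a simple eigenvalue of $\Pi'(\bar W)$, with eigenvector $E$. All other eigenvalues have modulus less than $1/16$.*

*Proof.* Let $\mathcal V$ be the sum of the generalized eigenspaces of the nonzero eigenvalues. Since $\Pi'(\bar W)$ is invertible on $\mathcal V$, each $V_0\in\mathcal V$ extends to a two-sided solution of $V_{k+1}=F_k'(\bar W)V_k$. By Lemma 3.1, $\mathcal I$ is a linear functional on $\mathcal V$ that is invariant under $\Pi'(\bar W)$. For $E$ we have $a=0$ and $(p,q)=(-4,-2)$, so $\mathcal I(E)=-10$. Thus $\mathcal V$ is the direct sum of the line through $E$ and the invariant subspace $\ker\mathcal I$.

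Take an eigenvector in $\ker\mathcal I$, with eigenvalue $\mu\ne0$. The corresponding sequence $w$ satisfies (3.10) and $w_{k+8}=\mu w_k$. If $w\neq0$, Lemma 3.2 gives $|\mu|<1/16$.

Suppose that $w=0$. By Lemma 3.1, the derivatives of all points and gradients vanish. Differentiate $B_0s_{-1}=y_{-1}$ and $B_0s_0=-\alpha_0g_0$. We find that the derivative $\dot B_0$ annihilates $\bar s_{-1}$ and maps $\bar s_0$ to a multiple of $\bar g_0$. The vectors $\bar g_0,\bar g_1$ span the plane orthogonal to $\bar s_{-1}$, and $\bar g_1^T\bar s_0=0\ne\bar g_0^T\bar s_0$. So the symmetric matrix $\dot B_0$ is a combination of $\bar g_0\bar g_0^T$ and $\bar g_1\bar g_1^T$. Lemma 2.2 now gives $V_2=0$, which contradicts $\mu\neq0$. □

## 4. Nonconvergence of the BFGS and DFP methods

We shall obtain runs in which, for all $k\ge0$,

$$\|g_k\|\ge1,\qquad 0<\beta_{k+1}<\tfrac34,\qquad f(x_{k+1})\le f(x_k)+\tfrac1{30}\,g_k^Ts_k. \tag{4.1}$$

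The first lemma normalizes the set of initial data.

**Lemma 4.1.** *Suppose that, for all $(x_0,B_0)$ in a nonempty open set, the BFGS run on $f$ satisfies $\|g_k\|\ge1/2$ and the last two conditions of (4.1). After an affine change of variables and multiplication of $f$ by a positive number, (4.1) holds for all $\|x_0\|\le1$ and all $B_0$ in a neighborhood of $I$.*

*Proof.* Take $(x_*,B_*)$ in the open set, and use $t^2f(x_*+B_*^{-1/2}x/t)$ with $t$ large. Matrices are transformed into $B_*^{-1/2}BB_*^{-1/2}$ and gradients into $tB_*^{-1/2}g$. The last two conditions of (4.1) are invariant. □

Both constructions use the following rescaling. For $\varepsilon>0$ let $\varepsilon_k=\lambda^k\varepsilon$ and

$$f_{k,\varepsilon}(v,z)=\frac1{\varepsilon_k}\,f\big(R^kv,\ (-1)^k\varepsilon_kz\big). \tag{4.2}$$

This is $f$ in the coordinates that undo $[\Lambda_\varepsilon,\varepsilon][A,\lambda]^k$. We shall use $m=\partial f_{k,\varepsilon}/\partial\rho$ as a coordinate in place of $\rho$. The point and the gradient of $f_{k,\varepsilon}$, as functions of $(\eta,z,m)$, will be a smooth perturbation of (3.1) that extends to $\varepsilon=0$. The perturbed maps $F_k$ then describe BFGS steps for $f$ that satisfy (1.4). We must check separately that the line search selects these steps.

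Given $(x_0,B_0)$, with $x_0=(v,z)$ and $z>0$, choose $\varepsilon=z/\bar z$. The rescaled state has height $\bar z$, and is described by

$$U=(\eta,\ m-\bar m,\ B-\bar B_0)\in R^8.$$

For $\varepsilon>0$, the variables $(\varepsilon,U)$ are local coordinates for $(x_0,B_0)$. After eight steps we rescale again by (3.2). This gives a smooth return map

$$(\varepsilon,U)\mapsto\big(\varepsilon\,\theta(\varepsilon,U),\ \Psi(\varepsilon,U)\big),\qquad \theta(0,0)=\tfrac1{16},\quad\Psi(0,0)=0. \tag{4.3}$$

Write $\Psi_U$ and $\Psi_\varepsilon$ for the derivatives at $(0,0)$. When the iteration at $\varepsilon=0$ is that of Section 3, $\Psi_U$ is the map induced by $\Pi'(\bar W)$ modulo $E$. By Theorem 3.3, its spectral radius is less than $1/16$.

In both examples, $f_{k,\varepsilon}$ will be close to $\bar z$ at the $k$th iterate. So the ratio $(f(x_k)-f(x_{k+1}))/(-g_k^Ts_k)$ will be close to

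$$(1-\lambda)\bar z/5=(3-2r)/5>1/30.$$

Also $\beta_k$ will be close to $\lambda$, and $|\partial f/\partial z|$ close to 1. Hence Lemma 4.1 applies once (4.3) has a nonempty open invariant set in $\{\varepsilon>0\}$, sufficiently near $(0,0)$, on which the line search selects the prescribed steps.

**Theorem 4.2.** *There is a polynomial $f$ of degree 28 on $R^3$, with bounded level sets, that has the following property. Let $\|x_0\|\le1$, let $B_0$ be sufficiently close to $I$, and let each $\alpha_k$ be a global minimizer of $f(x_k+\alpha d_k)$, over $\alpha\ge0$ or over all real $\alpha$. Then these minimizers are unique, and the BFGS iterates satisfy (4.1).*

*Proof.* Choose a polynomial $h(v)$ of degree at most 12 such that, for $k=0,\dots,7$, the restriction of $\tilde h_k(v)=(-1)^kh(R^kv)$ to the circle agrees with $h_k(\eta)$ to second order at $\eta=0$. These are 24 Hermite conditions on the circle, and they can be met by a trigonometric polynomial of degree 12. Put

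$$f(v,z)=Q(v)+z\,h(v)+z^2,\qquad Q(v)=\big(\|v\|^{14}-\|\bar v_0\|^{14}\big)^2. \tag{4.4}$$

Since $f\ge Q-h^2/2+z^2/2$, the level sets are bounded. By (4.2),

$$f_{k,\varepsilon}=Q/\varepsilon_k+z\tilde h_k+\varepsilon_kz^2.$$

The definition of $m$ reads $\partial_\rho Q=\varepsilon_k(m-z\,\partial_\rho\tilde h_k)$. At $\rho=0$ we have $\partial_\rho Q=0$ and $\partial_\rho^2Q>0$. Thus $\rho$ is a smooth function of $(\eta,z,m,\varepsilon_k)$ that vanishes at $\varepsilon_k=0$. The gradient is

$$\big(z\,\partial_\eta\tilde h_k\,\nabla\eta+m\nabla\rho,\ \ \tilde h_k+2\varepsilon_kz\big).$$

At $\varepsilon=0$ we therefore recover (3.1), with the required values and first two derivatives of $h_k$.

In a suitable norm on $R^8$, and near $(0,0)$, we now have

$$|\Psi(\varepsilon,U)|\le\tfrac12|U|+C\varepsilon,\qquad 0<\theta<1.$$

So $\{0<\varepsilon<\varepsilon_*,\ |U|<\delta\}$ is invariant if first $\delta$ and then $\varepsilon_*$ are small. At the iterates, $Q/\varepsilon_k=O(\varepsilon)$, so the value of $f_{k,\varepsilon}$ is close to $\bar z$.

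It remains to examine the line search. In the coordinates of $f_{k,\varepsilon}$, the line $x_k+ts_k$ is close to $\bar x_0+t\bar s_0$. Along the latter line, $Q$ has double zeros at $t=0$ and $t=1$ and is positive elsewhere. We can therefore fix short intervals $I_0\ni0$ and $I_1\ni1$ such that, along all nearby lines:

- the second derivative of $Q$ is bounded below by a positive constant on $I_1$;
- $z\tilde h_k>(1+\lambda)\bar z/2$ on $I_0$;
- $Q\ge C^{-1}(1+|t|)^{28}$ outside $I_0\cup I_1$.

Let $\varepsilon$ be small. On $I_1$ the function $f_{k,\varepsilon}$ is strictly convex. It is stationary at $t=1$, where its value is close to $\lambda\bar z$. On $I_0$ it exceeds $(1+\lambda)\bar z/2$. Outside $I_0\cup I_1$ it exceeds $\bar z$, because $|z\tilde h_k|\le C(1+|t|)^{13}$. So $t=1$ is the unique global minimizer, and Lemma 4.1 completes the proof. □

In (4.4), each step passes over a barrier. The next example removes the barrier, which requires an additional idea. Each step crosses the plane $z=0$, and at the crossing $f$ must lie between two positive values of order $\varepsilon$. We arrange that the search lines stay at a horizontal distance of exact order $\varepsilon$ from the sides of the octagon, and use this distance to define $f$.

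**Theorem 4.3.** *There is a function $f\in C^\infty(R^3)$, with bounded level sets, that has the following property. Let $\|x_0\|\le1$ and let $B_0$ be sufficiently close to $I$. Then at every iteration of the BFGS method with exact line searches, $f(x_k+\alpha d_k)$ has exactly one stationary point in $\alpha\ge0$. This point is the minimizer on the ray, and the iterates satisfy (4.1).*

*Proof.* **Step 1: the function near the vertices.** Let $\kappa>0$, and define the 8-periodic sequence

$$e_k=(-1)^k\big(D(-\lambda)-K_kN(-\lambda)\big)/\bar z^2.$$

Choose smooth compactly supported functions $h$ and $\tilde e$ on $R^2$ such that, for $v$ near $\bar v_0$,

$$(-1)^kh(R^kv)=h_k(\eta)+\frac{\bar m}{\bar z}\rho+\frac{\rho^2}{2\kappa},\qquad \tilde e(R^kv)=e_k\eta.$$

We shall take

$$f(v,z)=Q(v)+\psi(v)+z\,h(v)+z^2\tilde e(v)+z^4, \tag{4.5}$$

where the functions $Q$ and $\psi$, defined in Step 3, vanish near the vertices. There,

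$$f_{k,\varepsilon}=z\Big(h_k(\eta)+\frac{\bar m}{\bar z}\rho+\frac{\rho^2}{2\kappa}\Big)+\varepsilon_ke_k\eta z^2+\varepsilon_k^3z^4,\qquad \rho=\kappa\Big(\frac mz-\frac{\bar m}{\bar z}\Big).$$

After substituting for $\rho$, the point and the gradient are smooth in $(\eta,z,m,\varepsilon_k,\kappa)$, including at $\kappa=0$. They reduce to (3.1) when $\varepsilon=\kappa=0$. For $\varepsilon=0$ and every $\kappa$, the state $\bar W$ still represents (2.2).

Thus (4.3) depends smoothly on $\kappa$, and $\Psi_U$ has spectral radius less than $1/16$ for small $\kappa\ge0$. Define

$$U^*=\big(\tfrac1{16}I-\Psi_U\big)^{-1}\Psi_\varepsilon.$$

If we write $U=\varepsilon(U^*+Y)$, then (4.3) sends $Y$ to $16\Psi_UY+O(\varepsilon)$, uniformly for bounded $Y$. Use a norm in which $16\Psi_U$ is a contraction. For each $\delta>0$, the open set

$$\mathcal U=\{0<\varepsilon<\varepsilon_*,\ |Y|<\delta\} \tag{4.6}$$

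is invariant when $\varepsilon_*$ is small. For initial data in $\mathcal U$, the horizontal parts of the iterates are

$$v_k=\bar v_k+\varepsilon\big(Z_k+O(\delta+\varepsilon)\big),\qquad k=0,\dots,8, \tag{4.7}$$

where the vectors $Z_k$ depend continuously on $\kappa$.

**Step 2: the displacement of the search lines.** We compute $Z_k$ at $\kappa=0$. Let $V_k$ be the derivative of the $k$th state with respect to $\varepsilon$, at $\varepsilon=0$ and along $U=\varepsilon U^*$. The $k$th step depends on $\varepsilon$ only through $\varepsilon_k$. Hence

$$V_{k+1}=F_k'(\bar W)V_k+\lambda^kG_k \tag{4.8}$$

with 8-periodic vectors $G_k$. By the choice of $U^*$, the difference $V_8-V_0/16$ is a multiple of $E$. We make it zero by adding one multiple of $E$ to all the $V_k$. This does not affect the $Z_k$.

The rule $V_{k+8}=V_k/16$ now extends $V$ to a two-sided solution of (4.8). It gives a variation in the sense of (3.3), for which

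$$u_k=K_ka_k+\lambda^k\bar z^2e_k.$$

Its constant satisfies $\mathcal I=\mathcal I/16$, so $\mathcal I=0$. By Lemma 3.1,

$$(Dw)_k-K_k(Nw)_k=\lambda^k\bar z^2e_k,\qquad w_{k+8}=w_k/16.$$

The sequence $(-\lambda)^k$ solves these equations, and by Lemma 3.2 it is the only solution. Therefore

$$Z_k=N(-\lambda)\,(-\lambda)^kR^k\tau.$$

Here $N(-\lambda)\neq0$, since the roots of $N$ are $-r$, $-1-r$ and $-1\pm i$.

Let $n_k=R^k(0,1)$, a unit normal to the $k$th side. We have $n_0^T\tau=-\lambda$ and $n_0^TR\tau=\lambda$. So $n_k^TZ_k$ and $n_k^TZ_{k+1}$ are nonzero and have the same sign. By continuity, for all small $\kappa>0$,

$$j_k(t):=n_k^T\big((1-t)Z_k+tZ_{k+1}\big)\ne0\qquad(0\le t\le1,\ \ 0\le k\le7). \tag{4.9}$$

**Step 3: the function elsewhere.** Let $\phi_k(t)$ be the value of $z\,h(v)$ at $\bar x_k+t\bar s_k$. Then

$$\phi_k(0)=\lambda^k\bar z>\lambda^{k+1}\bar z=\phi_k(1),\qquad \phi_k'(0)=-5\lambda^k,\qquad \phi_k'(1)=0.$$

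The term $\rho^2/(2\kappa)$ contributes a positive multiple of $1/\kappa$ to $\phi_k''(1)$. Fix $\kappa>0$ so small that Step 1 applies, (4.9) holds, and $\phi_k''(1)>0$ for $k=0,\dots,7$.

We can then choose smooth functions $\tilde\phi_k$ such that $\tilde\phi_k-\phi_k$ has compact support in $(0,1)$ and $\tilde\phi_k'<0$ on $[0,1)$. Near the $k$th side, write $v=\bar v_k+t(\bar v_{k+1}-\bar v_k)+\sigma n_k$ and set

$$\psi(v)=\sigma\,\chi(\sigma)\,\frac{\tilde\phi_k(t)-\phi_k(t)}{j_k(t)}\qquad(0<t<1).$$

Put $\psi=0$ elsewhere. Here $\chi$ is a smooth cut-off function equal to 1 near 0. Since the octagon is strictly convex at its vertices, we may take the support of $\chi$ so small that the supports of the eight pieces are disjoint and each avoids the lines containing the other seven sides.

Choose $t_1\in(0,1)$ so that $\tilde\phi_k''>0$ on $[1-t_1,1+t_1]$ for every $k$. Choose $\varrho$ with

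$$\|\bar v_0\|<\varrho<\|\bar v_0+(1+t_1)(\bar v_1-\bar v_0)\|.$$

Let $Q$ be a smooth function of $\|v\|$ that vanishes for $\|v\|\le\varrho$, has positive derivative for $\|v\|>\varrho$, and tends to infinity. Since $\psi$, $h$ and $\tilde e$ are bounded, (4.5) has bounded level sets.

**Step 4: the line searches.** Take initial data in (4.6), and consider $f/\varepsilon$ along $x_k+ts_k$ for $0\le k\le7$. By (4.7), the normal coordinate along this line is $\sigma=\varepsilon(j_k(t)+O(\delta+\varepsilon))$, with an error that is affine in $t$. It follows that

$$\frac{(f-Q)(x_k+ts_k)}{\varepsilon}=\tilde\phi_k(t)+O(\delta+\varepsilon) \tag{4.10}$$

in the $C^2$ norm on any fixed bounded interval.

For small $\delta$ and $\varepsilon_*$, the left side of (4.10) therefore has negative derivative on $[0,1-t_1]$ and positive second derivative on $[1-t_1,1+t_1]$. By construction, its derivative vanishes at $t=1$. The term $Q$ is zero for $t$ in a neighborhood of $[0,1]$ and is nondecreasing for $t\ge1$. So the derivative of $f$ along the line is negative on $[0,1)$ and positive on $(1,1+t_1]$.

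For $t\ge1+t_1$ we have $\psi=0$, and both $Q$ and $z^4$ have positive derivatives. The terms with $h$ and $\tilde e$ vanish outside a fixed bounded range of $t$. On that range they contribute $O(1)$ to the derivative of $f/\varepsilon$, whereas $Q$ contributes at least a positive multiple of $1/\varepsilon$. So the derivative is positive here too.

Thus $t=1$ is the only stationary point on the ray, and it is the minimizer. Since (4.6) is invariant, the argument applies to every block of eight steps. Lemma 4.1 completes the proof. □

**Corollary 4.4.** *(i) In Theorems 4.2 and 4.3, the same iterates are generated by the DFP method, and by any sequence of Broyden family updates that keeps the matrices positive definite.*

*(ii) Consider the BFGS or DFP method with $B_0=I$ and with the first local minimizer along each ray. For every $n\ge3$ there is a function $f\in C^\infty(R^n)$, with bounded level sets, such that $\|g_k\|\ge1$ for all $k$ whenever $\|x_0\|\le1$. For $n=2$ there is no such function.*

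*Proof.* Part (i) follows from Lemma 2.2. For $n>3$, add to the function of Theorem 4.3 a smooth function of the other $n-3$ variables that has bounded level sets and vanishes on the ball of radius 2. The matrices stay block diagonal, and the additional variables never change. The case $n=2$ is the theorem of Powell [14] stated in Section 1. □

## 5. Discussion

By (1.4) and (4.1), the steps in both examples satisfy the strong Wolfe conditions, with any sufficient decrease constant up to $1/30$ and any curvature constant. The functions have bounded level sets and locally Lipschitz gradients. Since $0<\beta_k<3/4$, the products of the scalars in (1.5) even decrease geometrically. All hypotheses of the theorem of Dai & Yuan [4] are therefore met, except that the metric varies. That theorem does not extend to the BFGS metric, even for almost all starting points. In particular, a random choice of $x_0$, combined with a small random perturbation of $B_0$, does not guarantee convergence.

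The results have three limitations. First, the numbers $K_k$ come from a limiting argument, and we have not estimated the size of the coefficients of $f$. Second, the open sets consist of initial data for a fixed function, so we do not decide whether the method converges for generic functions. Third, Theorem 4.2 needs global line minimization, while the function of Theorem 4.3 is not analytic. That function is constant on the sides of the limiting octagon, and an analytic function with bounded level sets cannot be constant on a segment. Whether the BFGS method with first local minimizers can fail on such an analytic function is not settled here.
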